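# Choosing coordinates for elimination in totally dual integral systems

Claude

*Autonomous unpublished manuscript*

Total dual integrality survives a unimodular change of variables, and it survives Fourier–Motzkin elimination of a variable whose coefficients are $0$, $1$ or $-1$. The question studied here is how small the first operation can make the coefficients of a variable. All systems are assumed feasible, with integral left-hand sides. For minimal totally dual integral systems of $n+r$ inequalities that define full dimensional polytopes in $\mathbb R^n$, the worst case is shown to be within a factor of $2$ of the $r$th $n$-step Fibonacci number, however large the original coefficients are. A block triangular form is also obtained for polytopes. It follows that every totally dual integral system of $m$ inequalities has coordinates in which each of the successive projections has a totally dual integral description by at most $8^{m^3}$ inequalities.

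*Total dual integrality, unimodular transformations, Fourier–Motzkin elimination, Hilbert bases*

## 1. Introduction

Let $A$ be an integral $m\times n$ matrix and $b$ a rational vector such that $P=\{x: Ax\le b\}$ is nonempty. Every system in this paper is of this kind. The system $Ax\le b$ is *totally dual integral* (TDI) if, whenever $w$ is integral and $\max\{wx:x\in P\}$ is finite, some integral $y$ attains $\min\{yb: yA=w,\ y\ge 0\}$. If $b$ is integral too, this forces $P$ to be an integer polyhedron (Edmonds and Giles [7]).

Cook [6] examined which of the usual reformulations of a system retain this property. One that does is a *unimodular transformation*, in which $A$ is replaced by $AU$ for an integral matrix $U$ of determinant $\pm1$. Fourier–Motzkin elimination can destroy the property, but Cook proved that it does not do so when the eliminated variable has only the coefficients $0$, $1$ and $-1$.

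With other coefficients the property can be restored by adding inequalities, but the number needed is not bounded in terms of $m$. For a positive integer $K$, the system
$$x_1-x_3\le 0,\qquad x_2-x_3\le 0,\qquad (1-K)x_2+Kx_3\le 0$$
has determinant $1$ and so is TDI (the case $K=2$ is in [6]). Eliminating $x_3$ leaves the rows $(0,1)$ and $(K,1-K)$. Every nonzero integral vector in the cone they generate has coordinate sum at least $1$. So a TDI system for the projection must contain all the rows $(j,1-j)$, $j=0,\dots,K$.

In this example the large coefficients come from a poor choice of coordinates. This suggests combining Cook's two operations. Does a TDI system have, in suitable coordinates, a variable with small coefficients? Can the variables then be eliminated one after another, keeping total dual integrality, with the number of inequalities bounded in terms of $m$ alone, as it is in ordinary elimination?

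Both questions are answered here. Consider minimal TDI systems of $n+r$ inequalities that define full dimensional polytopes in $\mathbb R^n$, $n\ge2$. If $r\le3$, some variable can always be given coefficients $0,\pm1$, so that Cook's theorem applies. If $r\ge4$, this can fail, but some variable can be given coefficients of absolute value less than the $n$-step Fibonacci number $F_r\le 2^{r-2}$ (Theorem 2.4). Coefficients as large as $F_{r-1}\ge F_r/2$ may be unavoidable (Proposition 2.5). No such bound holds for unbounded polyhedra, or for the facet systems of arbitrary integer polytopes. Every TDI system for a full dimensional polytope also has a block triangular form whose diagonal blocks are bounded in terms of their size (Theorem 2.7). This leads to a positive answer to the second question, with no assumption of boundedness or full dimension (Theorem 2.8).

The closest earlier results concern *smooth* polytopes. These are the full dimensional integer polytopes in which each vertex lies on exactly $n$ facets, whose primitive normals have determinant $\pm1$. Their facet systems are TDI, and have been classified for $n=2$ (see Oda [11]), for $r=2$ by Kleinschmidt [9], and for $r=3$ by Batyrev [3]. Batyrev also gives a triangular form when the polytope is combinatorially a product of simplices. Bogart et al. [4] proved that, up to equivalence, only finitely many smooth polytopes have a given number of integer points, and gave explicit bounds for polygons. The results below hold for all $n\ge 2$ and all $r$, and need neither smoothness nor a classification. They also give an explicit bound in every dimension for this finiteness theorem.

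Two known results are used. A finite set of integral vectors is a *Hilbert basis* if its nonnegative integer combinations include all the integral vectors in the cone it generates. A row $a_i$ of $A$ is *active* at $x$ if $a_ix=b_i$. A TDI system is *minimal* if no proper subsystem is a TDI system for the same polyhedron. Schrijver [13] proved that a full dimensional rational polyhedron has exactly one minimal TDI system, called its *Schrijver system* in [6]. The first lemma goes back to Giles and Pulleyblank [8] and to [13].

**Lemma 1.1.** *A system is TDI iff the rows active on each minimal face form a Hilbert basis.*

The *dual* of a lattice $L$ in Euclidean space consists of the vectors in the span of $L$ that have an integral inner product with every vector of $L$.

**Lemma 1.2.** *Let $L$ be a lattice of rank $k$ whose dual has no nonzero vector of length less than $\delta$. Then $L$ has a basis of vectors of length at most $k^2/\delta$.*

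Indeed, Banaszczyk's transference theorem [2] gives $k$ linearly independent vectors of $L$ of length at most $k/\delta$, and passing to a basis costs a factor of at most $\max\{1,k/2\}$ (see Cassels [5, Chapter V]).

## 2. Transformations and elimination

In this section $Ax\le b$ is a TDI system that defines $P$, and $P^k$ is the projection of $P$ onto the first $k$ coordinates. Rows are identified with their indices. Put
$$s_i(x)=b_i-a_ix,\qquad h(w)=\max\{wx:x\in P\}.$$
A *certificate* for an integral vector $w$ is an integral optimal solution of the dual program for $w$. A vector $y\ge0$ *uses* row $i$ if $y_i>0$. A set of rows is *compatible* if all its rows are active at a common point of $P$.

If $y\ge0$ is a real vector with $yA=w$, then for every $x$
$$h(w)-wx\le\sum_i y_is_i(x). \tag{1}$$
Equality holds iff $y$ is optimal, and by complementary slackness this happens iff the rows that $y$ uses are compatible. In particular, if a certificate for $w$ uses row $i$, then $y_i\ge1$, and so
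$$s_i(x)\le h(w)-wx\qquad\text{for all }x\in P. \tag{2}$$

### 2.1. Combining inequalities

The following principle underlies the proof of Cook's elimination theorem.

**Proposition 2.1.** *Let $Y$ be a finite set of nonnegative integral vectors $y$ such that $yA$ vanishes in the last $n-k$ coordinates. Suppose that every integral $w$ that vanishes in these coordinates, and has $h(w)$ finite, has a certificate that is a nonnegative integer combination of $Y$. Then the inequalities $(yA)x\le yb$, $y\in Y$, form a TDI system that defines $P^k$.*

**Proof.** These inequalities are valid for $P^k$. For each $w$ as in the statement, $wx\le h(w)$ is a nonnegative integer combination of them. The inequalities $wx\le h(w)$ define the rational polyhedron $P^k$, so the given ones do too. The combinations are then integral optimal dual solutions. □

When $Y$ consists of unit vectors, the system obtained is a subsystem of $Ax\le b$.

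### 2.2. Deleting inequalities

Call a minimal incompatible set of rows a *conflict*. For smooth polytopes these are the primitive collections of [3]. Write $a(I)=\sum_{i\in I}a_i$. A set $S$ of rows is *closed* if, for every conflict $I\subseteq S$, the vector $a(I)$ has a certificate that uses only rows of $S$. The exchange argument in the next proof comes from the tests for total dual integrality of Applegate, Cook and McCormick [1] and O'Shea and Sebő [12].

**Proposition 2.2.** *If $S$ is closed, then every nonnegative integer combination of the rows of $S$ has a certificate that uses only rows of $S$.*

**Proof.** Let $w$ be such a combination. Among the nonnegative integral $y$ that use only rows of $S$ and satisfy $yA=w$, choose one that minimizes $yb$. This is possible because $b$ is rational and $yb\ge h(w)$.

Suppose that the rows used by $y$ contain a conflict $I$. The incidence vector $\chi_I$ is not optimal for $a(I)$. Let $z$ be a certificate for $a(I)$ that uses only rows of $S$. Then $y-\chi_I+z$ contradicts the choice of $y$. So the rows used by $y$ are compatible, and $y$ is a certificate. □

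### 2.3. Bounding the slacks

For $n\ge2$, the *$n$-step Fibonacci numbers* are defined by
$$F_k=0\ \ (k\le0),\qquad F_1=1,\qquad F_{k+1}=F_k+F_{k-1}+\dots+F_{k-n+1}\ \ (k\ge1).$$
Thus $F_2=1$, $F_3=2$, and $F_k\le F_{k+1}\le2F_k$ for $k\ge1$. Also $F_k=2^{k-2}$ for $2\le k\le n+1$.

For a full dimensional polytope $P$, let $\ell$ be the largest number such that $v+\ell d\in P$ for some vertex $v$ and some nonzero integral vector $d$. This number is positive, and it is attained because $P$ is bounded.

**Proposition 2.3.** *Let $Ax\le b$ be the Schrijver system of a full dimensional polytope $P$ in $\mathbb R^n$, $n\ge2$, and let it have $n+r$ rows. Then $s_i(x)\le F_r\ell$ for every row $i$ and every $x\in P$. The inequality is strict if $r\ge3$.*

**Proof.** It suffices to consider a vertex $v$. Let $S_0$ be the set of rows active at $v$. Number the other rows $1,\dots,p$ so that their slacks $t_i=s_i(v)$ satisfy $0<t_1\le\dots\le t_p$. Note that $p\le r$. Put $t_i=0$ for $i\le0$, and $S_k=S_0\cup\{1,\dots,k\}$. It will be shown by induction that
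$$t_{k+1}\le F_{k+1}\ell\quad(0\le k<p),\qquad\text{with strict inequality for }k\ge2. \tag{3}$$
This implies the proposition, since $F_1=F_2<F_r$ when $r\ge3$.

*Case 1: $S_k$ is not closed.* For some conflict $I\subseteq S_k$, a certificate for $a(I)$ uses a row outside $S_k$. By (2), and by (1) applied to the nonoptimal vector $\chi_I$,
$$t_{k+1}\le h(a(I))-a(I)v<\sum_{i\in I}s_i(v).$$

At most $n$ terms of this sum are nonzero. To see this, choose for each $i\in I$ a point $x^i\in P$ at which the rows of $I\setminus\{i\}$ are active. Then $s_i(x^i)>0$, so these points are affinely independent and $|I|\le n+1$. If $|I|=n+1$, write $v=\sum_i\lambda_ix^i$ with $\sum_i\lambda_i=1$. Then $s_i(v)=\lambda_is_i(x^i)$, and the $\lambda_i$ cannot all be positive because $v$ is a vertex.

It follows that $t_{k+1}<t_k+\dots+t_{k-n+1}\le F_{k+1}\ell$.

*Case 2: $S_k$ is closed.* The first step is to show that the cone generated by the rows of $S_k$ is not all of $\mathbb R^n$. Suppose that it is. Take an integral vector $u$ in the interior of the cone generated by $S_0$, and let $w$ be any integral vector. For a suitable large integer $N$, the vector $-Nu$ is a nonnegative integer combination of $S_k$, and $w+Nu$ lies in the cone generated by $S_0$. By Lemma 1.1, $w$ is then a nonnegative integer combination of $S_k$. Propositions 2.2 and 2.1 show that $S_k$ is a TDI system for $P$. Since $k<p$, this contradicts minimality.

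So there is a nonzero $z$ with $a_iz\le0$ for all $i\in S_k$. Let $T=S_{k-1}$ if $k\ge1$, and $T=S_0$ if $k=0$. The cone $\{x:a_ix\le0,\ i\in T\}$ is pointed and contains $z$, so $z$ is a sum of nonzero vectors on its extreme rays. Choose one of these vectors, $d$. If $k\ge1$, choose it with $a_kd\le0$, which is possible because $a_kz\le0$. Scale $d$ to be a primitive integral vector. Then $a_id\le0$ for all $i\in S_k$, and $T$ contains a set $J$ of $n-1$ linearly independent rows orthogonal to $d$.

Let $\lambda$ be the largest number with $v+\lambda d\in P$. Then $\lambda\le\ell$, and some row $q$ satisfies $a_qd>0$ and $s_q(v)=\lambda\,a_qd$. Take an integral $w$ with $wd=1$. The vector $w-a_q/(a_qd)$ is orthogonal to $d$, so it is a linear combination of the rows of $J$. After integer multiples of these rows are subtracted from $w$,
$$w=\frac{a_q}{a_qd}+\sum_{j\in J}\theta_ja_j,\qquad 0\le\theta_j<1.$$
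Since $wd=1$, a certificate for $w$ must use a row outside $S_k$. By (2) and (1),
$$t_{k+1}\le h(w)-wv\le\ell+\sum_{j\in J}\theta_js_j(v).$$
If $k\le1$, then $J\subseteq S_0$ and the last sum is zero, which gives (3). If $k\ge2$, then $J\subseteq S_{k-1}$ and the sum is less than the positive number $t_{k-1}+\dots+t_{k-n+1}$. Hence
$$t_{k+1}<(1+F_{k-1}+\dots+F_{k-n+1})\ell\le F_{k+1}\ell.\qquad\square$$

For example, let $P$ be a smooth polytope with $N$ integer points. Then $\ell<N$. Also $n+r\le N$, since a simple polytope has no more facets than vertices. The slacks of the $n$ rows active at a vertex are unimodular affine coordinates, and in these coordinates $P$ lies in the cube $[0,NF_r]^n\subseteq[0,N2^N]^n$. This makes the finiteness theorem of [4, Corollary 11] explicit in every dimension. The stronger form in [4], which counts only the integer points on edges, is not recovered here.

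### 2.4. Reducing one column

**Theorem 2.4.** *Let $Ax\le b$ be the Schrijver system of a full dimensional polytope in $\mathbb R^n$, $n\ge2$, and let it have $n+r$ rows. After a unimodular transformation, every coefficient of $x_n$ has absolute value at most $\max\{1,F_r-1\}$. In particular, if $r\le3$, these coefficients are $0$, $1$ or $-1$.*

**Proof.** Let $v$ and $d$ attain $\ell$. The vector $d$ is primitive, by the maximality of $\ell$, so it is the last column of a unimodular matrix $U$. The last column of $AU$ is $Ad$. For each row $i$,
$$\ell\,|a_id|=|s_i(v)-s_i(v+\ell d)|\le\max\{s_i(v),\,s_i(v+\ell d)\}.$$
By Proposition 2.3, the integer $|a_id|$ is at most $F_r$, and it is less than $F_r$ if $r\ge3$. □

Minimality is needed, since any valid inequality can be added to a TDI system. Boundedness is needed as well. For an integer $K\ge2$, the system
$$Kx_1-x_2\le0,\qquad x_1\le0,\qquad x_2\le0,\qquad -x_1+Kx_2\le0$$
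is TDI, because consecutive rows have determinant $1$, and it is the Schrijver system of a cone. Yet for every nonzero integral $d$, one of $|Kd_1-d_2|$ and $|Kd_2-d_1|$ is at least $K-1$.

Nor can total dual integrality be weakened to integrality of the polytope. The first and last of these inequalities, together with $-x_1-x_2\le K+1$, are the facets of the triangle with vertices $(0,0)$, $(-1,-K)$ and $(-K,-1)$.

### 2.5. Cutting off vertices

The next construction extends the familiar Fibonacci growth of smooth polygons (compare [4, Section 3.3.2]). One skew inequality prevents a change of coordinates from removing the large coefficients.

**Proposition 2.5.** *For all $n\ge2$ and $r\ge2$ there is a smooth polytope in $\mathbb R^n$ whose Schrijver system has $n+r$ rows and satisfies $\max_i|a_id|\ge F_{r-1}$ for every nonzero integral $d$.*

**Proof.** Let $K=2F_{r-1}$ and begin with the $n+2$ inequalities
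$$x_i\le0\ \ (1\le i\le n),\qquad -\sum_{i<n}x_i\le1,\qquad \sum_{i<n}K^ix_i-x_n\le1. \tag{4}$$
The first $n-1$ coordinates range over a simplex, and over each of its points $x_n$ ranges over an interval of positive length. So every row defines a facet, and every vertex has exactly $n$ active rows, with determinant $\pm1$.

Let $c_{2-n},\dots,c_0,c_1$ be the unit vectors in their usual order, and put $c_{k+1}=c_k+\dots+c_{k-n+1}$. The last coordinate of $c_k$ is $F_k$. For $k=1,\dots,r-2$ in turn, take the vertex $v$ whose active rows are $c_{k-n+1},\dots,c_k$ (for $k=1$ this is the origin). Add the inequality $c_{k+1}x\le c_{k+1}v-\varepsilon$, where $\varepsilon>0$ is rational and so small that all other vertices satisfy it strictly.

This replaces $v$ by $n$ vertices. At each of them the active rows are $c_{k+1}$ and all but one of the rows active at $v$. So the vertex needed for the next step exists, and the properties noted for (4) persist. The final system has $n+r$ rows, including $c_{r-1}$. By Lemma 1.1 it is a Schrijver system. Multiplying the right-hand sides by a common denominator makes the polytope an integer polytope, and hence smooth.

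Suppose that $d$ is integral and $|a_id|<F_{r-1}$ for all $i$. Then $|d_i|<K/2$ for each $i$, and the last row of (4) gives $|\sum_{i<n}K^id_i|<K$. This sum is a multiple of $K$, so it is zero. Since $|d_i|<K$, it follows that $d_1=\dots=d_{n-1}=0$. Finally $c_{r-1}d=F_{r-1}d_n$, so $d_n=0$. □

For $r\ge3$, the best possible bound in Theorem 2.4 therefore lies between $F_{r-1}$ and $F_r-1<2F_{r-1}$. Its exact value for $r\ge4$ is not determined here. In every dimension $n\ge2$, a column with entries $0,\pm1$ is guaranteed precisely when $r\le3$.

### 2.6. Reducing to block triangular form

In this subsection $P$ is a polytope of any dimension, and the TDI system need not be minimal. Put
$$\sigma_i=\max\{s_i(x):x\in P\},\qquad \sigma(S)=\sum_{i\in S}\sigma_i,\qquad \omega(w)=h(w)+h(-w).$$
The width $\omega$ is a seminorm, and $\omega(a_i)\le\sigma_i$. By (2),
$$\sigma_i\le\omega(w)\quad\text{whenever a certificate for }w\text{ uses row }i. \tag{5}$$
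Call a set $S$ of rows *separated* if $\sigma_i>\sigma(S)$ for every row $i\notin S$.

**Proposition 2.6.** *If $P$ is a polytope and $S$ is separated, then every integral vector in the linear span of the rows of $S$ has a certificate that uses only rows of $S$.*

**Proof.** If an integral vector has the form $\sum_{i\in S}\theta_ia_i$ with all $|\theta_i|\le1$, then its width is at most $\sigma(S)$. By (5), its certificates use only rows of $S$. Applying this to the vectors $a(I)$, $I\subseteq S$, shows that $S$ is closed.

It also shows that all integral vectors of this form, including $-a_i$ for $i\in S$, are nonnegative integer combinations of $S$. Every integral vector in the span is an integer combination of $S$ plus a vector of this form. So it too is a nonnegative integer combination of $S$, and Proposition 2.2 applies. □

**Theorem 2.7.** *Let $Ax\le b$ be a TDI system that defines a polytope $P$. After a unimodular transformation, the rows can be divided into sets $R_0,\dots,R_p$, and the variables into consecutive sets $X_0,\dots,X_p$, some possibly empty, with the following properties.*

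(i) *For each $j$, the rows of $R_0\cup\dots\cup R_j$ involve only the variables of $X_0\cup\dots\cup X_j$, and they form a TDI system for the projection of $P$ onto these variables.*

(ii) *The variables of $X_0$ are constant on $P$. In particular, $X_0$ is empty if $P$ is full dimensional.*

(iii) *For $j\ge1$, $|X_j|\le|R_j|$, and every entry of the block with rows $R_j$ and columns $X_j$ has absolute value at most $|X_j|^2\,2^{|R_j|+1}$.*

**Proof.** Order the rows so that $\sigma_i$ is nondecreasing. The set $S_0=\{i:\sigma_i=0\}$ is separated, and so is the set of all rows. Let $S_0\subset S_1\subset\dots\subset S_p$ be all the separated initial segments that contain $S_0$. Put $R_0=S_0$ and $R_j=S_j\setminus S_{j-1}$.

Let $V_j$ be the linear span of the rows of $S_j$. Since $P$ is bounded, $V_p=\mathbb R^n$. A basis of the lattice $V_{j-1}\cap\mathbb Z^n$ extends to a basis of $V_j\cap\mathbb Z^n$. So after a unimodular transformation there are consecutive sets of variables $X_0,\dots,X_p$ such that $V_j$ consists of the vectors that vanish outside $X_0\cup\dots\cup X_j$. Now (i) follows from Propositions 2.6 and 2.1, and (ii) holds because $\omega$ vanishes on $V_0$.

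Fix $j\ge1$ with $X_j$ nonempty, and let $D$ be the block with rows $R_j$ and columns $X_j$. Since $V_{j-1}$ and the rows of $R_j$ together span $V_j$, the matrix $D$ has full column rank. Hence $|X_j|\le|R_j|$.

Let $\tau$ be the least $\sigma_i$ with $i\in R_j$, so that $\sigma(S_{j-1})<\tau$. Add the rows of $R_j$ to $S_{j-1}$ one at a time, in order. After the first row, the sum of the $\sigma_i$ is less than $2\tau$. Each later row at most doubles the sum, because the initial segment preceding it is not separated. Therefore
$$\sigma(S_j)<2^{|R_j|}\tau. \tag{6}$$

Let $L$ be the lattice generated by the columns of $D$, and let $\theta$ be a nonzero vector of its dual, written as a row. Then $\theta D$ is integral and nonzero. So there is an integral $w\notin V_{j-1}$ that differs from $\sum_{i\in R_j}\theta_ia_i$ by a vector of $V_{j-1}$. After integer multiples of the rows of $S_{j-1}$ are subtracted from $w$,
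$$w=\sum_{i\in R_j}\theta_ia_i+\sum_{i\in S_{j-1}}\mu_ia_i,\qquad |\mu_i|\le\tfrac12 .$$
A certificate for $w$ must use a row outside $S_{j-1}$. By (5) and (6),
$$\tau\le\omega(w)\le\|\theta\|\,2^{|R_j|}\tau+\tfrac12\tau ,$$
where $\|\theta\|$ is the Euclidean length. Thus $\|\theta\|\ge2^{-|R_j|-1}$.

By Lemma 1.2, $L$ has a basis of vectors of length at most $|X_j|^2\,2^{|R_j|+1}$. A unimodular transformation of the variables of $X_j$ turns the columns of $D$ into this basis. It preserves (i) and (ii) and leaves the other diagonal blocks unchanged. Doing this for each $j$ gives (iii). □

The entries below the diagonal blocks cannot be bounded. Indeed, (4) is TDI for every positive integer $K$ and has an $n\times n$ subdeterminant $\pm K$, which no unimodular transformation alters except in sign. The bound on the diagonal blocks must be exponential in $m$, by Proposition 2.5 with $r=n+2$.

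The numbers $\sigma_i$ can be found by linear programming. If the basis reduction algorithm of Lenstra, Lenstra and Lovász [10] is applied to each $D$, the form is obtained in polynomial time, with the bound in (iii) multiplied by $2^{|X_j|/2}$.

### 2.7. Eliminating all the variables

In the coordinates of Theorem 2.7, a whole set $X_j$ is eliminated simply by deleting rows. Inequalities have to be combined only when part of some $X_j$ is eliminated, and for $j\ge1$ the multipliers then depend only on the diagonal block.

**Theorem 2.8.** *Let $Ax\le b$ be a TDI system of $m$ inequalities, with $A$ integral, that defines a nonempty polyhedron $P$ in $\mathbb R^n$. After a unimodular transformation, each of the projections $P^n,P^{n-1},\dots,P^1$ is defined by a TDI system with integral left-hand sides and at most $8^{m^3}$ inequalities.*

**Proof.** The proof is by induction on $n$, the case $n=1$ being trivial.

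Suppose first that $P$ is unbounded. Then $Ad\le0$ for some primitive integral vector $d$, and a unimodular transformation makes $Ad$ the last column. If $y\ge0$ and $yA$ vanishes in the last coordinate, then $y$ uses only rows in which $x_n$ does not appear. By Proposition 2.1, these rows form a TDI system for $P^{n-1}$. Apply the induction hypothesis to this subsystem, transforming only the first $n-1$ variables.

Now suppose that $P$ is bounded, so that $n<m$. Use the coordinates of Theorem 2.7 and fix $k$. If $x_k\in X_0$, then $P^k$ is a point, and the $2k$ upper and lower bounds on its coordinates form a TDI system. Otherwise $x_k\in X_j$ for some $j\ge1$. By (i), it is enough to eliminate the variables of $X_j$ that follow $x_k$ from the TDI system with rows $R_0\cup\dots\cup R_j$.

Let $E$ consist of the columns of that system that are to be eliminated. It has at most $m$ rows and at most $m-1$ columns. By (i) and (iii), its entries have absolute value at most $m^22^{m+1}$. Since $m^32^{m+1}\le8^m$, every subdeterminant of $E$ has absolute value at most $8^{m(m-1)}$. By Cramer's rule, the cone
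$$C=\{y:y\ge0,\ yE=0\}$$
is generated by integral vectors with entries at most $8^{m(m-1)}$.

The rest is the usual construction of a Hilbert basis, as in [8]. An integral vector of $C$ is a nonnegative combination of at most $m$ of these generators. Removing the integer parts of the multipliers leaves an integral vector of $C$ with entries less than $m\,8^{m(m-1)}\le8^{m^2}$. So if $Y$ is the set of integral vectors of $C$ with all entries less than $8^{m^2}$, then every integral vector of $C$ is a nonnegative integer combination of $Y$.

Every certificate for a vector that vanishes beyond the $k$th coordinate lies in $C$. By Proposition 2.1, the set $Y$ yields a TDI system for $P^k$, and $|Y|\le8^{m^3}$. □
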